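\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{framed}
\usepackage{cite}

\DeclareMathOperator{\entop}{H}
\DeclareMathOperator{\expop}{E}
\DeclareMathOperator{\probop}{P}
\DeclareMathOperator{\gf}{G}
\DeclareMathOperator{\catop}{cat}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On the Entropy Rate of Constrained Strings:\\ A Short Proof of the Capacity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shannon showed that strings obeying a regular constraint cannot have an entropy rate above the combinatorial capacity. B\"ocherer, Mathar, da Rocha, and Pimentel extended this bound to arbitrary constraints and positive real weights by combining a sequence of entropy maximizations with the theory of Dirichlet series. Here, a short proof is given that needs neither. It uses only the inequality $1+\ln u\leq u$ and the convergence of $\sum n^{-r}$ for $r>1$. The bound is obtained for the strings emitted by any input process, and hence for the process itself whenever each emitted string determines the blocks it was built from. The original proof uses the latter condition tacitly, and a binary example shows that it cannot be omitted.
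\end{abstract}

\section{Introduction}

This note is concerned with the most basic limit on coding for constrained systems: the entropy per unit weight of a random input is at most the exponential growth rate of the number of admissible strings, which is called the combinatorial capacity.

For regular constraints, the result is due to Shannon \cite{Shannon1948}, and non-integer weights are treated in \cite{Khandekar2000}. Non-regular constraints are considered in \cite{Bocherer2008}, under the assumption that the number of distinct weights grows at most polynomially. In \cite{Bocherer2010}, B\"ocherer, Mathar, da Rocha, and Pimentel remove this assumption. Their main result identifies the combinatorial capacity $\mathsf{C}$ with the abscissa of convergence $Q$ of a generating function and bounds the entropy rate of input processes by $Q$. It is applied to general run-length sets in \cite{Bocherer2010b}.

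The proof in \cite{Bocherer2010} is the simplest one known to us in this generality.\footnote{Noiseless channels are also treated in the thesis \cite{Bocherer2012}, with which we have not been able to compare.} For each time $l$, it maximizes entropy per average weight over all distributions on the current support and characterizes the maximum as the root $R_l$ of an equation. It then bounds the entropy rate by $\limsup R_l$ and shows that the generating function diverges to the left of this value. Two theorems on Dirichlet series are quoted from \cite{Hardy1915}, one of which supplies $\mathsf{C}=Q$.

We show that nothing needs to be maximized. Fix one number $s>Q$ and give each string of weight $w$ the mass $e^{-sw}$. The total mass is finite and the supports at different times are disjoint, so all but finitely many supports have mass at most one. This is Kraft's inequality, and it bounds the entropy by $s$ times the average weight. This argument replaces all three lemmas of \cite{Bocherer2010}. We also prove $\mathsf{C}=Q$ directly, so that no result on Dirichlet series is needed. We place no restriction on the system beyond the definitions in \cite{Bocherer2010}.

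One point of the statement needs correction. The proof of \cite[Theorem~2]{Bocherer2010} equates the entropy of a sequence of blocks with the entropy of their concatenation. This is valid if the concatenation determines the blocks, but the printed definitions do not ensure it, and read literally the theorem is false (Example~\ref{ex:ambiguous}). We prove the bound for the concatenated strings of every input process, and for the block sequence of every unambiguous one.

Our tools are classical. The passage from Kraft's inequality to an entropy bound is the usual converse of source coding \cite[Ch.~5]{Cover2006}, and $1+\ln u\leq u$ was applied to symbols of unequal weight by Krause \cite{Krause1962}. Splitting the generating function along disjoint supports is taken from \cite{Bocherer2008,Bocherer2010}. A close relative of the bound is Guivarc'h's inequality between entropy, drift, and growth for random walks on groups; see \cite{Blachere2008}. Our contribution is the shorter route, together with the correction.

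Section~\ref{sec:systems} fixes the notation and Section~\ref{sec:capacity} proves $\mathsf{C}=Q$. The entropy bound is proved in Section~\ref{sec:entropy} and applied to input processes in Section~\ref{sec:processes}.

\section{Constrained Systems}
\label{sec:systems}

We work in the model of \cite{Bocherer2010}. Logarithms are natural and entropies are measured in nats.

\begin{definition}
A \emph{constrained system} is a pair $A=(\mathcal{A},w)$, where $\mathcal{A}$ is a countable set of strings and the weight $w\colon\mathcal{A}\to(0,\infty)$ satisfies $w(ab)=w(a)+w(b)$ whenever $a$, $b$, and $ab$ all belong to $\mathcal{A}$.
\end{definition}

We take $\mathcal{A}$ to be infinite, since a finite system has no input source in the sense of Definition~\ref{def:source} below.

\begin{definition}
The \emph{generating function} of $A$ and its \emph{abscissa of convergence} are
\begin{align}
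\gf_A(s)&=\sum_{a\in\mathcal{A}}e^{-sw(a)},\\
Q&=\inf\{s\in\mathbb{R}:\gf_A(s)<\infty\},
\end{align}
with $\inf\emptyset=\infty$.
\end{definition}

Only real arguments will occur. Because $\mathcal{A}$ is infinite, $\gf_A(s)<\infty$ implies $s>0$.

\section{Combinatorial Capacity}
\label{sec:capacity}

The definition of capacity in \cite{Bocherer2010} presupposes that the distinct string weights can be listed as $\nu_1<\nu_2<\dotsb$. We assume this whenever $\mathsf{C}$ appears, and only then. The weights may lie arbitrarily close to each other.

\begin{definition}
With $M_k$ denoting the number of strings in $\mathcal{A}$ of weight at most $\nu_k$, the \emph{combinatorial capacity} is
\begin{align}
\mathsf{C}=\limsup_{k\to\infty}\frac{\ln M_k}{\nu_k}.
\end{align}
\end{definition}

The next identity is a case of the classical formula for the abscissa of a Dirichlet series \cite[Theorem~7]{Hardy1915}. We prove it by the standard argument for the exponent of convergence of a sequence; compare \cite[Part One, Ch.~3]{Polya1972}.

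\begin{theorem}\label{theo:capacity}
Every constrained system with weights $\nu_1<\nu_2<\dotsb$ satisfies $\mathsf{C}=Q$.
\end{theorem}
\begin{IEEEproof}
Let $\mathsf{C}<t<s$. Then $M_k\leq e^{t\nu_k}$ for large $k$. In particular, every $M_k$ is finite, so we can list the strings as $a_1,a_2,\dotsc$ by non-decreasing weight. If $w(a_n)=\nu_k$, then $n\leq M_k$. For large $n$, we thus have $n\leq e^{tw(a_n)}$, that is,
\begin{align}
e^{-sw(a_n)}\leq n^{-s/t}.
\end{align}
The right-hand side is summable, so $\gf_A(s)<\infty$. This proves $Q\leq\mathsf{C}$.

Conversely, let $\gf_A(s)<\infty$. Keeping only the strings of weight at most $\nu_k$ in the sum gives
\begin{align}
k\leq M_k\leq \gf_A(s)\,e^{s\nu_k}.
\end{align}
Hence $\nu_k\to\infty$, and taking logarithms yields $\mathsf{C}\leq s$. This proves $\mathsf{C}\leq Q$.
\end{IEEEproof}

\section{The Bound on Entropy Rates}
\label{sec:entropy}

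\begin{definition}\label{def:source}
An \emph{input source} of $A$ is a sequence $X=\{X_l\}_{l=1}^\infty$ of random strings whose supports $\mathcal{X}_l=\{x:\probop[X_l=x]>0\}$ are non-empty, pairwise disjoint subsets of $\mathcal{A}$. Its \emph{entropy rate} is
\begin{align}
\bar{\entop}(X)=\limsup_{l\to\infty}\frac{\entop(X_l)}{\expop[w(X_l)]}.
\end{align}
\end{definition}

The supports may be infinite. Speaking of an entropy rate presupposes that the quotients are eventually not of the form $\infty/\infty$; a finite number divided by $\infty$ is zero. Inequality \eqref{eq:bound} below holds without any such proviso.

\begin{theorem}\label{theo:source}
Let $X$ be an input source of $A$. If $\gf_A(s)<\infty$, then
\begin{align}
\entop(X_l)\leq s\expop[w(X_l)]\label{eq:bound}
\end{align}
for all but at most $\gf_A(s)$ values of $l$. Consequently, $\bar{\entop}(X)\leq Q$.
\end{theorem}
\begin{IEEEproof}
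Let $x\in\mathcal{X}_l$ and $p=\probop[X_l=x]$. Putting $u=e^{-sw(x)}/p$ in $1+\ln u\leq u$ and multiplying by $p$, we get
\begin{align}
p+p\ln\frac{1}{p}\leq s\,p\,w(x)+e^{-sw(x)}.
\end{align}
All four terms are non-negative, so we may sum over $x$:
\begin{align}
1+\entop(X_l)\leq s\expop[w(X_l)]+\underbrace{\sum_{x\in\mathcal{X}_l}e^{-sw(x)}}_{Z_l}.\label{eq:summed}
\end{align}
The supports are disjoint, so $\sum_l Z_l\leq\gf_A(s)$, and at most $\gf_A(s)$ of the $Z_l$ exceed one. For every other $l$, \eqref{eq:summed} gives \eqref{eq:bound}. Thus $\bar{\entop}(X)\leq s$, and it remains to take the infimum over $s$.
\end{IEEEproof}

Note that we never solve $Z_l=1$ for $s$, as is done in \cite[Lemma~1]{Bocherer2010}. This also avoids a difficulty with infinite supports, for which a solution need not exist. For instance, if a support has one string of weight $\ln(n\ln^2 n)$ for each $n\geq 4$, then the sum is infinite for $s<1$ and at most $\int_3^\infty dv/(v\ln^2v)=1/\ln 3<1$ for $s\geq 1$.

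\section{Input Processes}
\label{sec:processes}

We now turn to inputs that grow by one block at a time. We write $\catop$ for concatenation.

\begin{definition}\label{def:process}
A sequence $Y=\{Y_l\}_{l=1}^\infty$ of random blocks is an \emph{input process} of $A$ if the emitted strings $X_l=\catop(Y_1,\dotsc,Y_l)$ form an input source of $A$. Its \emph{entropy rate} is
\begin{align}
\bar{\entop}(Y)=\limsup_{l\to\infty}\frac{\entop(Y_1,\dotsc,Y_l)}{\expop[w(Y_1)+\dotsb+w(Y_l)]}.\label{eq:rateProcess}
\end{align}
We call $Y$ \emph{unambiguous} if, for each $l$, distinct realizations of $(Y_1,\dotsc,Y_l)$ of positive probability have distinct concatenations.
\end{definition}

For $w(Y_l)$ to be defined, the blocks are understood to lie in $\mathcal{A}$. Induction on $l$ then gives
\begin{align}
w(X_l)=w(Y_1)+\dotsb+w(Y_l).\label{eq:additive}
\end{align}
Blocks outside $\mathcal{A}$ may be admitted as well, provided that their weights satisfy \eqref{eq:additive}.

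\begin{theorem}\label{theo:main}
Every input process $Y$ of a constrained system $A$ satisfies
\begin{align}
\limsup_{l\to\infty}\frac{\entop(\catop(Y_1,\dotsc,Y_l))}{\expop[w(Y_1)+\dotsb+w(Y_l)]}\leq Q.\label{eq:main}
\end{align}
If $Y$ is unambiguous, then $\bar{\entop}(Y)\leq Q$. In both statements, $Q$ equals the combinatorial capacity $\mathsf{C}$ whenever the latter is defined.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:additive}, the left-hand side of \eqref{eq:main} is $\bar{\entop}(X)$, so Theorem~\ref{theo:source} applies. If $Y$ is unambiguous, then $\entop(Y_1,\dotsc,Y_l)=\entop(X_l)$, and the left-hand side is also $\bar{\entop}(Y)$. The last claim is Theorem~\ref{theo:capacity}.
\end{IEEEproof}

In \cite[Theorem~2]{Bocherer2010}, the bound $\bar{\entop}(Y)\leq Q$ is stated for all input processes, and the proof passes through $\bar{\entop}(Y)=\bar{\entop}(X)$ \cite[Eq.~(43)]{Bocherer2010}. Inequality \eqref{eq:main} gives that bound for every process for which this step is valid. Unambiguity is clearly intended there: according to \cite[Section~II-C]{Bocherer2010b}, the supports are required to be disjoint in order to ensure it. However, disjointness only makes the \emph{number} of blocks recoverable from the string. In coding theory, this is the difference between numerical and unique decipherability \cite{Weber1994}. The following example shows that the difference matters.

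\begin{framed}
\begin{example}[An ambiguous input process]\label{ex:ambiguous}
Let $\mathcal{A}$ consist of all non-empty binary strings, weighted by length, so that $\mathsf{C}=Q=\ln 2$. Draw the blocks independently from
\begin{align*}
\mathtt{1},\ \mathtt{01},\ \mathtt{10},\ \mathtt{010}
\end{align*}
with probabilities $\frac12,\frac14,\frac18,\frac18$. Each string in $\mathcal{X}_l$ contains exactly $l$ ones. Hence the supports are disjoint and $Y$ is an input process. A block has entropy $\frac{14}{8}\ln 2$ and average weight $\frac{13}{8}$, so
\begin{align*}
\bar{\entop}(Y)=\tfrac{14}{13}\ln 2>\mathsf{C}.
\end{align*}
The process is ambiguous: $\catop(\mathtt{1},\mathtt{01})=\catop(\mathtt{10},\mathtt{1})$.
\end{example}
\end{framed}

Theorem~\ref{theo:main} supports the use made of the bound in \cite{Bocherer2010}: an unambiguous input process with entropy rate $\mathsf{C}$ is maxentropic among all unambiguous input processes. We close with the run-length example from that paper.

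\begin{framed}
\begin{example}[The $(j,k)$ constraint]
Let $j,k\geq1$, and let $\mathcal{A}$ consist of the non-empty binary strings, weighted by length, in which runs of ones have length at most $j$ and runs of zeros have length at most $k$. Such a string splits uniquely into leading ones, blocks $\mathtt{0}^a\mathtt{1}^b$ with $1\leq a\leq k$ and $1\leq b\leq j$, and trailing zeros, where any of the three parts may be absent. With $f_m=e^{-s}+\dotsb+e^{-ms}$, this gives
\begin{align*}
1+\gf_A(s)=(1+f_j)(1+f_k)\sum_{n\geq0}(f_jf_k)^n.
\end{align*}
Thus $\mathsf{C}=Q$ is the unique real solution of $f_jf_k=1$. Draw the blocks $\mathtt{0}^a\mathtt{1}^b$ independently with probabilities $e^{-(a+b)\mathsf{C}}$. By uniqueness of the splitting, this is an unambiguous input process. Since $\entop(Y_1)=\mathsf{C}\expop[w(Y_1)]$, its entropy rate is $\mathsf{C}$.
\end{example}
\end{framed}

\section{Conclusions}

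The entropy rate of every input source, and hence of every unambiguous input process, is at most the abscissa of convergence of the generating function, which is the combinatorial capacity. The reason is that, at any point of convergence, all but finitely many of the disjoint supports satisfy Kraft's inequality. Maxentropic distributions are useful for attaining the bound, but they are not needed to prove it.

\end{document}
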